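# On the Space of Problem Elements in the Probabilistic Continuous Complexity Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract:** The probabilistic continuous complexity conjecture asserts that the information complexity of a linear problem, solved with failure probability $\delta$, tends to its worst case complexity as $\delta\to0$. We ask for which spaces $F$ of problem elements this holds for every linear problem, in every error norm. Among separable infinite dimensional Banach spaces, it holds for Hilbert space and no other. In particular, uniform convexity of $F$ does not suffice. We determine the largest relative gap between the two settings up to an absolute constant, and exactly when the number of measurements is unrestricted. The latter gap vanishes if and only if $F^*$ has the nonstrict weak\* Opial property. On every other space, including $L_p[0,1]$ for $p\ne2$, there is a problem which one measurement solves with any probability less than 1, and which no finite number of measurements solves in the worst case.

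## 1. Introduction

In this paper we study how the geometry of the space of problem elements governs the relation between probabilistic and worst case complexity. Throughout, $F$ is a real, separable, infinite dimensional Banach space with closed unit ball $F_0$, and $\mu$ is a nonvanishing probability measure on $F_0$. An example is a nondegenerate Gaussian measure conditioned to $F_0$. Formal definitions are in Section 2.

A *problem on $F$* is a bounded linear operator $S$ from $F$ to a Banach space $G$. We approximate $Sf$, for $f\in F_0$, from $n$ adaptively chosen continuous linear functionals. Let $R^{\rm wor}(n)$ be the minimal worst case error, and $R^{\rm prob}_\delta(n)$ the minimal error when a set of measure $\delta$ may be discarded. The cardinalities ${\rm card}^{\rm wor}(\epsilon)$ and ${\rm card}_\delta(\epsilon)$ are the least $n$ for which these errors are at most $\epsilon$. We count information only, and not combinatory cost.

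At this level, the conjecture of [TWW, §8.5] says that ${\rm card}_\delta(\epsilon)\to{\rm card}^{\rm wor}(\epsilon)$ as $\delta\to0$. By monotonicity in $\delta$, this holds for all $\epsilon>0$ if and only if
$$R^{\lim}(n)\equiv\lim_{\delta\to0}R^{\rm prob}_\delta(n)$$
equals $R^{\rm wor}(n)$ for all $n$.

We first give some background. Heinrich [H] compared the two settings for Sobolev imbeddings. Kon [K, Theorem 3] obtains the conjecture when $G$ is uniformly convex. He also gives a problem on Wiener space with $R^{\rm wor}(1)=2$ and $R^{\lim}(1)\le1$. The abstract of [K] names uniform convexity of the space of *problem elements* as the dividing line, but its theorems place this hypothesis on $G$. This suggests the question answered here: *for which $F$ does the conjecture hold for all problems on $F$?*

**Theorem 1:** *The conjecture holds for all problems on $F$ if and only if $F$ is isometric to a Hilbert space. If it is not, then for every $n\ge1$ there is a problem on $F$ with*
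$$R^{\lim}(n)\le1<R^{\rm wor}(n),$$
*in which $G$ is a closed hyperplane of the space $c$ of convergent sequences.*

A space such as $\ell_4^3\oplus_2\ell_2$ fails to be a Hilbert space for a purely finite dimensional reason. The gain from discarding a small set, on the other hand, comes from directions which escape to infinity. Our proof couples these two effects through the equation which defines $G$. An asymmetric section of the ball forces every good approximation to have a nonzero limit. That limit is harmless for typical elements, but costly in the worst case.

To measure the failure, let $\gamma_n(F)$ be the least constant such that $R^{\rm wor}(n)\le\gamma_n(F)R^{\lim}(n)$ for all problems on $F$. Our estimates of it will not depend on $\mu$. Define
$$\kappa(F)=\sup_{\emptyset\ne X\subseteq F_0}\ \inf_{a\in{\rm aff}X}\ \sup_{x\in X}\|x-a\|,\tag{1.1}$$
where ${\rm aff}X$ is the affine hull. We have $1\le\kappa(F)\le2$. The characterization of Hilbert space by $\kappa(F)=1$ goes back to Klee [Kl] and Garkavi [G]. A related constant is studied by Ivanov [I].

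**Theorem 2:** *There is an absolute constant $\beta_0>0$ such that for all $F$ and $n\ge1$,*
$$\beta_0\,(\kappa(F)-1)\le\gamma_n(F)-1\le\kappa(F)-1.$$
*Further, $(\gamma_n(F)-1)/(\kappa(F)-1)\to1$ as $\kappa(F)\downarrow1$, uniformly in $F$ and $n$.*

Our proof obtains $\beta_0$ by compactness and gives no numerical value for it.

One may still hope for a weak form of the conjecture: if the probabilistic cardinality stays bounded as $\delta\to0$, then the worst case cardinality should at least be finite. This is governed by a different constant,
$$\omega(F)=\sup\Big\{\limsup_{i\to\infty}\|g_i-g\|\ :\ g_i\in F^*,\ \|g_i\|\le1,\ g_i\to g\text{ weak}^*\Big\}.$$
Again $1\le\omega(F)\le2$. The equality $\omega(F)=1$ says that $\limsup\|h_i\|\le\limsup\|h_i+g\|$ for every weak\* null sequence $(h_i)$ and every $g\in F^*$. This is the *nonstrict weak\* Opial property* of fixed point theory (cf. [O]).

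**Theorem 3:** *For every problem on $F$,*
$$\lim_{n\to\infty}R^{\rm wor}(n)\le\omega(F)\lim_{n\to\infty}R^{\lim}(n).$$
*The constant is best possible for every $F$. Indeed, for each $r<\omega(F)$ there is a problem $S:F\to c_0$ with $R^{\lim}(1)\le1$ and $R^{\rm wor}(n)>r$ for all $n$.*

*Thus if $\omega(F)=1$, then $\sup_\delta{\rm card}_\delta(\epsilon)<\infty$ implies ${\rm card}^{\rm wor}(\epsilon')<\infty$ for all $\epsilon'>\epsilon$. If $\omega(F)>1$, there are a problem and an interval of $\epsilon$ on which $\sup_\delta{\rm card}_\delta(\epsilon)\le1$ and ${\rm card}^{\rm wor}(\epsilon)=\infty$.*

For $1<p<\infty$ and $1/p+1/q=1$, let
$$C_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q}$$
be Franchetti's constant [Fr]. It satisfies $C_p=C_q$, and exceeds 1 for $p\neq2$. For example, $C_4=1.2115\ldots$

**Corollary 4:** *Let $n\ge1$ and $1<p<\infty$.*

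(i) *If $F$ contains an isomorphic copy of $\ell_1$, then $\gamma_n(F)=\omega(F)=2$.*

(ii) *If $F=L_p[0,1]$, then $\gamma_n(F)=\omega(F)=C_p$.*

(iii) *If $F=c_0$, or $F=\ell_p$ with $p\ne2$, then $\gamma_n(F)>\omega(F)=1$.*

By (i), the factor 2 found in [K] remains the sharp constant under every equivalent renorming of Wiener space.

**Remark:** The extremal problem in (ii) is explicit. Let $\xi$ be a 1-periodic function with mean $\bar\xi$ such that $\|\xi\|_q=1$ and $\|\xi-\bar\xi\|_q=C_p$. We want the coefficients
$$(Sf)_i=\int_0^1f(t)\big(\xi(it)-\bar\xi\big)\,dt,\qquad i=1,2,\ldots,$$
as an element of $c_0$. We measure $y=\bar\xi\int f$ and output $(-y,\ldots,-y,0,0,\ldots)$. If the initial block is long enough, the error is at most 1 with probability $1-\delta$. In the worst case, no finite number of measurements gives an error below $C_p$. Such dilates were used in [O] to show that $L_p$ lacks Opial's property.

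When $\omega(F)=1$, the finite cardinality given by Theorem 3 need not be bounded by any function of the probabilistic one.

**Proposition 5:** *Let $1<p<\infty$, $p\ne2$. There is an $\epsilon_p>1$ such that for every $n$, some problem on $\ell_p$ has $R^{\lim}(1)\le1$ and $R^{\rm wor}(n)>\epsilon_p$.*

We mention the other sources of our methods. The comparison of worst case radii with Gelfand widths, within a factor 2 in general and with equality on Hilbert space, is classical [TWW, KN]. The role of Hilbert structure in the linearity of spline algorithms is studied in [KT]. Exhausting $F_0$ by increasing sets of smaller radius is the device of Kon's example, although we use no theorem of [K]. Operators into $c_0$ serve a similar purpose in comparing an operator with its adjoint [Hu, AJS]. Hyperplanes of sequence spaces are a known source of badly behaved Chebyshev centers [V]. As in [K], the operators in our counterexamples are not compact.

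## 2. Background and Definitions

**Definition 2.1:** An *(adaptive) information operator* of cardinality $n$ is a map $Nf=(y_1,\ldots,y_n)$ with $y_k=L_k(y_1,\ldots,y_{k-1})f$. Here $L_k:\mathbb R^{k-1}\to F^*$ is arbitrary. Every nonempty fiber $N^{-1}(y)$ is thus a translate of a closed subspace of codimension at most $n$.

**Definition 2.2:** For $Y\subseteq G$ let ${\rm Rad}(Y)=\inf_{z\in G}\sup_{z'\in Y}\|z-z'\|$, with ${\rm Rad}(\emptyset)=0$. For $A\subseteq F_0$ let $R(N,A)=\sup_y{\rm Rad}\,S(N^{-1}(y)\cap A)$. Then
$$R^{\rm wor}(n)=\inf_NR(N,F_0),\qquad R_\delta^{\rm prob}(n)=\inf_N\ \inf_{\mu(A)\ge1-\delta}R(N,A),$$
where $N$ has cardinality $n$ and $A$ is Borel. The *Gelfand width* $D^n(S)$ is the infimum of $\|S|_H\|$ over closed subspaces $H$ of codimension at most $n$.

**Definition 2.3:** A Borel probability measure $\mu$ on $F_0$ is *nonvanishing* if $F$ has a dense linear subspace $\mathcal D$ with the following property. For each finite dimensional $V\subseteq\mathcal D$, with Lebesgue measure $\lambda_V$, and each $\mu$-null Borel set $Z\subseteq F_0$,
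$$\lambda_V\{v\in V:a+v\in Z\}=0\quad\text{for $\mu$-almost every }a.\tag{2.1}$$

This is the condition on conditional measures in [K, Definition 2.3], required only for a dense set of directions. The $\mu$-integral of the left side of (2.1) is $\int_V\mu(Z-v)\,d\lambda_V(v)$. Hence a nondegenerate Gaussian measure conditioned to $F_0$ is nonvanishing, with $\mathcal D$ its Cameron–Martin space.

Let $H$ be a closed subspace of codimension at most $n$ in a normed space. An Auerbach basis of the quotient gives functionals $\ell_1,\ldots,\ell_n$ of norm at most 1 such that
$${\rm dist}(x,H)\le\sum_{k=1}^n|\ell_k(x)|\quad\text{for all }x.\tag{2.2}$$

The next lemma is the only place where Definition 2.3 is used.

**Lemma 2.1:** *For every problem on $F$ and every $n\ge0$,*
$$D^n(S)\le R^{\lim}(n)\le R^{\rm wor}(n)\le\kappa(F)D^n(S).$$

*Proof:* The middle inequality is clear. For the last, let $N$ be linear with kernel $H$, and let $X=N^{-1}(y)\cap F_0$. If $x\in X$ and $a\in{\rm aff}X$, then $x-a\in H$. Hence ${\rm Rad}(SX)\le\kappa(F)\|S|_H\|$.

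For the first inequality, let $0<r<D^n(S)$. Choose finite dimensional spaces $V_1\subset V_2\subset\cdots\subset\mathcal D$ with dense union. We claim that for some $V=V_m$,

$(*)$ every subspace of codimension at most $n$ in $V$ contains a unit vector $h$ with $\|Sh\|>r$.

Otherwise, (2.2) and the Hahn–Banach theorem give, for each $m$, functionals $\ell_{m,k}\in F^*$ of norm at most 1 with
$$\|Sx\|\le r\|x\|+(r+\|S\|)\sum_{k=1}^n|\ell_{m,k}(x)|\qquad(x\in V_m).$$
Passing to weak\* limits along a subsequence gives an inequality of the same form on all of $F$. Then $D^n(S)\le r$, a contradiction.

Fix $0<\eta<1/2$. For each $a$, the space $a+V_m$ meets the interior of $\eta F_0$ when $m$ is large. Thus (2.1) implies $\mu(\eta F_0)>0$. Also by (2.1), the finite measure
$$Z\mapsto\int_{\eta F_0}\lambda_V\{v:a+v\in Z\}\,d\mu(a)$$
on $F_0$ is absolutely continuous with respect to $\mu$. So for each $\tau>0$ there is a $\delta>0$ with this property: if $\mu(A)\ge1-\delta$, then for some $a\in\eta F_0$ the set
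$$Z_a=\{v\in V:a+v\in F_0\setminus A\}$$
has volume less than $\tau$. We compute volumes using a Euclidean norm $|\cdot|\ge\|\cdot\|$ on $V$.

Let $N$ have cardinality $n$, and put $\sigma=\eta/(n+1)$. We construct affine subspaces $V=W_0\supset\cdots\supset W_n$, with $W_k$ of codimension $k$, such that:

- $W_k$ contains a point $w_k$ with $|w_k|\le k\sigma$;
- the first $k$ components of $N$ are constant on $a+W_k$;
- the volume of $Z_a\cap W_k$ in $W_k$ is less than $\tau\sigma^{-k}$.

Given $W_k$, the next functional used by $N$ is the same throughout $a+W_k$. Choose a Euclidean unit vector $e$ parallel to $W_k$ such that this functional is constant on each hyperplane of $W_k$ orthogonal to $e$. By Fubini's theorem, one such hyperplane, through a point $w_k+te$ with $0\le t\le\sigma$, can be taken as $W_{k+1}$. No measurability of $N$ is needed.

Take $h$ parallel to $W_n$ as in $(*)$. Consider the Euclidean balls of radius $\sigma$ in $W_n$ centered at $w_n\pm(1-2\eta)h$. Their translates by $a$ lie within $2\eta$ of $\pm(1-2\eta)h$, and hence in $F_0$. Choose $\tau$ at the outset so that $\tau\sigma^{-n}$ is less than the volume of these balls. This choice is independent of $N$ and $A$. Then both translates meet $A$, and they lie in one fiber of $N$. Therefore
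$$R(N,A)\ge(1-2\eta)r-2\eta\|S\|.$$
This bounds $R^{\lim}(n)$ from below. Now let $\eta\to0$ and $r\to D^n(S)$. $\square$

## 3. Radii of Sections of the Unit Ball

In this section $Q$ denotes a separable Banach space, possibly finite dimensional. We call the infimum in (1.1) the *affine radius* of $X$. It is unchanged if ${\rm aff}X$ is replaced by its closure.

**Lemma 3.1:** *If $Q$ is reflexive, then finite sets $X$ suffice in the definition of $\kappa(Q)$.*

*Proof:* Let $r$ exceed the affine radius of every finite subset of the unit ball. Let $(x_j)$ be dense in $X$, and choose $a_k\in{\rm aff}X$ within distance $r$ of $x_1,\ldots,x_k$. A weak cluster point of $(a_k)$ lies in the closure of ${\rm aff}X$, and is within $r$ of every point of $X$. $\square$

We need the following form of the theorem of Garkavi and Klee, and include a proof for completeness (cf. [G] and [I, §4]). It rests on the Blaschke–Kakutani theorem [Ka]: a three dimensional normed space is Euclidean if each two dimensional subspace is the range of a projection of norm 1.

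**Lemma 3.2:** *If $\dim Q=3$ and $Q$ is not Euclidean, then $\kappa(Q)>1$.*

*Proof:* Assume $\kappa(Q)=1$, and let $L\in Q^*$ have norm 1. For $0<t<1$, the section $K_t=\{x:\|x\|\le1,\ Lx=t\}$ lies within distance 1 of a point $a_t$ with $La_t=t$. Let $\|x\|\le1$ and $y=Lx\ge t$, and put $v=x-(y/t)a_t\in{\rm Ker}\,L$. If $v\ne0$, then
$$(t/y)x+(1-t/y)v/\|v\|$$
is a point of $K_t$ at distance $(t/y)\|v\|+1-t/y$ from $a_t$. Hence $\|v\|\le1$.

It follows that $a_t/t$ is bounded. If $e$ is a limit point as $t\to0$, then $x\mapsto x-(Lx)e$ is a projection of norm 1 onto ${\rm Ker}\,L$. Thus $Q$ is Euclidean. $\square$

**Definition 3.1:** A *system* $\Sigma$ in $Q$ consists of functionals $L\ne0$ and $u_1,\ldots,u_m$ in $Q^*$, and weights $\alpha_j\ge0$ with sum 1, such that
$$\sum_j\alpha_ju_j=0,\qquad\|u_j|_{{\rm Ker}\,L}\|\le1\quad(1\le j\le m).\tag{3.1}$$
A tuple $(x_1,\ldots,x_m)$ in the unit ball is *level* if $Lx_1=\cdots=Lx_m$. Its *score* is $\sum_j\alpha_ju_j(x_j)$. Let $\rho(\Sigma)$ be the supremum of the scores of level tuples.

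By (3.1), a level tuple satisfies
$$\sum_j\alpha_ju_j(x_j)=\sum_j\alpha_ju_j(x_j-a)\le\max_j\|x_j-a\|\quad\text{whenever }La=Lx_1.\tag{3.2}$$

**Lemma 3.3:** *If $\{x_1,\ldots,x_m\}$ lies in the unit ball and has affine radius $r>1$, then it is a level tuple of score $r$ for a system with $\|u_j+L\|\le1$ for all $j$.*

*Proof:* Let $W$ be the span of the vectors $x_j-x_1$. In $Q^m$ with the maximum norm, $(x_j-x_1)_j$ has distance $r$ from $\{(w,\ldots,w):w\in W\}$. By the Hahn–Banach theorem there are $\phi_j\in Q^*$ such that
$$\sum_j\|\phi_j\|=1,\qquad\sum_j\phi_j(x_j-x_1)=r,$$
and $L=\sum_j\phi_j$ vanishes on $W$. If $L$ were 0, we would have $r=\sum_j\phi_j(x_j)\le1$. Put $\alpha_j=\|\phi_j\|$ and $u_j=\phi_j/\alpha_j-L$, with $u_j=-L$ when $\alpha_j=0$. These have the required properties. $\square$

**Definition 3.2:** A *configuration* in $Q$ consists of a system $\Sigma$ with strict inequalities in (3.1), a number $\rho>\max(1,\rho(\Sigma))$, and points $x_0,x_1,\ldots,x_m$ of the open unit ball on which $L$ is constant. Its *value* is
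$$\frac1\rho\Big(\sum_{j=1}^m\alpha_ju_j(x_j)+(\rho-1)(1-\|x_0\|)\Big).\tag{3.3}$$
Every value is less than 2. Let $\Gamma(Q)$ be the supremum of the values.

We show in Section 4 that $\gamma_n(F)\ge\Gamma(F)$. Here we bound $\Gamma$ from below. Note first that
$$\Gamma(F)\ge\Gamma(Q)\quad\text{for every quotient $Q$ of }F.\tag{3.4}$$
Indeed, composing the functionals with the quotient map increases neither $\rho(\Sigma)$ nor the norms in (3.1), and the points lift with arbitrarily small increase in norm.

**Lemma 3.4:** *Let $\Sigma$ be a system in $Q$ with $\rho(\Sigma)>1$, and let $b<1$. If every level tuple of score greater than 1 has $|Lx_1|\le b\|L\|$, then*
$$\Gamma(Q)\ge1+(1-b)\big(1-1/\rho(\Sigma)\big).$$

*Proof:* Take a level tuple with score close to $\rho(\Sigma)$. Given $b<b'<1$, choose $x_0$ with $Lx_0=Lx_1$ and $\|x_0\|\le b'$. Multiplying all the $u_j$ and all the points by $\theta\in(0,1)$ gives a configuration, with $\rho$ equal to the original $\rho(\Sigma)$. In (3.3), let $\theta\to1$, let $b'\to b$, and let the score tend to $\rho(\Sigma)$. $\square$

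Let $d(Q)$ denote the Banach–Mazur distance from a three dimensional space $Q$ to $\ell_2^3$.

**Lemma 3.5:** *For every $\tau>0$ there is a $\beta(\tau)>0$ such that $\Gamma(Q)\ge1+\beta(\tau)$ whenever $\dim Q=3$ and $d(Q)^2\ge1+\tau$.*

*Proof:* We first show that $\Gamma(Q)>1$ if $Q$ is not Euclidean. Lemmas 3.1–3.3 give a system and a level tuple of score greater than 1. Multiplying $L$, the $u_j$ and the $x_j$ by a number slightly below 1, we may also assume $\|u_j+L\|<1$ and $\|x_j\|<1$.

These strict inequalities survive if $L$ is replaced by a nearby $L'$, and $x_j$ by $x_j-L'(x_j-x_1)e$, where $L'e=1$ and $\|e\|=1/\|L'\|$. The new tuple is level for $L'$. Since the dual norm is differentiable on a dense set, we may therefore assume that $L$ attains its maximum over the unit ball at exactly one point.

By compactness, there is then a $b<1$ such that each section $\{x:\|x\|\le1,\ Lx=y\}$ with $|y|>b\|L\|$ has diameter at most 1. By (3.2) with $a=x_1$, a tuple in such a section has score at most 1. Lemma 3.4 gives $\Gamma(Q)>1$.

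If the norm of $Q$ changes by a factor of at most $1+\eta$, so do $\rho(\Sigma)$ and all the norms in Definition 3.2. A configuration thus remains one for all nearby norms, with nearly the same value. Hence $\Gamma$ is lower semicontinuous on the Banach–Mazur compactum, and attains its minimum on the closed subset $\{d(Q)^2\ge1+\tau\}$ if that subset is nonempty. $\square$

**Lemma 3.6:** *Let $0<\tau\le1/64$ and $\kappa(F)>1$. If $d(Q)^2\le1+\tau$ for every three dimensional quotient $Q$ of $F$, then*
$$\Gamma(F)\ge1+\big(1-\sqrt2\,\tau^{1/4}\big)\big(1-1/\kappa(F)\big).$$

*Proof:* Any two functionals $\phi_1,\phi_2$ of norm 1 factor through a common three dimensional quotient. Pulling back a Euclidean norm from it gives a seminorm $|\cdot|$ on $F$ which obeys the parallelogram law and satisfies
$$|f|\le\|f\|,\qquad\phi_k(f)^2\le(1+\tau)|f|^2\quad(k=1,2).\tag{3.5}$$
Given $f,f'\in F_0$, apply this to functionals norming $f+f'$ and $f-f'$. We get $\|f+f'\|^2+\|f-f'\|^2\le4(1+\tau)$, so $\min_\pm\|f\pm f'\|\le3/2$. Thus $F$ is uniformly nonsquare, and such spaces are reflexive by James's theorem [J].

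By Lemmas 3.1 and 3.3, for each $1<r<\kappa(F)$ there is a system with $\rho(\Sigma)\ge r$. Rescale $L$ to have norm 1. Take a level tuple of score greater than 1, and put $y=Lx_1$. Choose $x_0$ with $Lx_0=y$ and $\|x_0\|=|y|$. By (3.2), some $v=x_j-x_0$ has $\|v\|>1$.

Use (3.5) for $L$ and a functional norming $v$. For $0<t<1$, the identity
$$|x_0+tv|^2+t(1-t)|v|^2=(1-t)|x_0|^2+t|x_j|^2$$
gives
$$y^2+t(1-t)\le(1+\tau)\big((1-t)y^2+t\big)\le(1-t)y^2+t+\tau.$$
Hence $y^2\le t+\tau/t$, and $t=\sqrt\tau$ gives $|y|\le\sqrt2\,\tau^{1/4}\le1/2$. Apply Lemma 3.4 and let $r\to\kappa(F)$. $\square$

## 4. Proof of Theorems 1 and 2

We now turn a system into a problem. Fix the following data:

- a system $\Sigma$ in $F$, a number $\rho>\max(1,\rho(\Sigma))$, and a number $M\ge0$;
- a linear information operator $N=(L_1,\ldots,L_n)$ with $L_1=L$ and kernel $H$;
- a weak\* null sequence $(g_i)$ in $F^*$ with $\|g_i|_H\|\le1$.

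Define
$$G=\Big\{(t,s,w)\in\mathbb R^m\times c\times\mathbb R^n:\ \sum_j\alpha_jt_j+(\rho-1)\lim_is_i=0\Big\},$$
with the supremum norm over all coordinates. This is isometric to a closed hyperplane of $c$. Put
$$Sf=\big((u_j(f))_j,\ (g_i(f))_i,\ M\,Nf\big).\tag{4.1}$$
Since $\sum_j\alpha_ju_j=0$ and $g_i(f)\to0$, this is a bounded operator into $G$.

**Lemma 4.1:** *The problem (4.1) has the following properties.*

*(a) $R^{\lim}(n)\le1$.*

*(b) For every nonempty $K\subseteq F_0$,*
$$\rho\,{\rm Rad}(SK)\ge\sum_j\alpha_j\sup_Ku_j+(\rho-1)\limsup_{i\to\infty}\ \sup_Kg_i.$$

*Proof:* (a) Put $T=\max(0,\rho(\Sigma)-1)$ and $\theta=T/(\rho-1)<1$. The closed sets
$$A_k=\{f\in F_0:|g_i(f)|\le1-\theta\text{ for all }i>k\}$$
increase to $F_0$, so $\mu(A_k)\to1$. It suffices to show $R(N,A_k)\le1$.

Let $K=N^{-1}(y)\cap F_0$ be nonempty. Each $u_j$ and each $g_i$ varies by at most 2 on $K$. Hence the intervals
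$$I_j=\big[\sup_Ku_j-1,\ \inf_Ku_j+1\big]$$
are nonempty. As the $t_j$ range over the $I_j$, the sum $\sum_j\alpha_jt_j$ fills an interval. Tuples from $K$, and tuples from $-K$, are level. So the left end of this interval is at most $\rho(\Sigma)-1\le T$, and its right end is at least $1-\rho(\Sigma)\ge-T$. We can therefore choose $t_j\in I_j$ with $|\sum_j\alpha_jt_j|\le T$.

For $i\le k$, let $s_i$ be the midpoint of the interval $g_i(K)$. For $i>k$, let $s_i=-\sum_j\alpha_jt_j/(\rho-1)$, so that $|s_i|\le\theta$. Then $(t,s,My)\in G$, and this point is within distance 1 of $Sf$ for every $f\in K\cap A_k$.

(b) Suppose $SK$ lies in the ball of radius $r$ about $(t,s,w)\in G$. Then
$$\sup_Ku_j\le r+t_j,\qquad\limsup_i\sup_Kg_i\le r+\lim_is_i.$$
Add these inequalities with weights $\alpha_j$ and $\rho-1$, and use the equation of $G$. $\square$

The last block of (4.1) forces any competing information to be close to $N$.

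**Lemma 4.2:** *For $n\ge1$ and $r<\Gamma(F)$, there is a problem of the form (4.1) with $R^{\lim}(n)\le1$ and $R^{\rm wor}(n)\ge r$. Hence $\gamma_n(F)\ge\Gamma(F)$.*

*Proof:* Take a configuration with value $r_1>r$. Choose $L_2,\ldots,L_n$ vanishing at $x_0,\ldots,x_m$, so that $L_1=L,L_2,\ldots,L_n$ are linearly independent. Then $x_j-x_0\in H$ for all $j$.

On $H$, choose a functional of norm 1 which vanishes at the first $i$ terms of a fixed dense sequence. Let $g_i$ be its composition with a fixed bounded projection of $F$ onto $H$. Then $(g_i)$ is weak\* null, $\|g_i|_H\|=1$, and there are unit vectors $v_i\in H$ with $g_i(v_i)\to1$. It remains to choose $M$.

Let $N'$ be any adaptive information operator of cardinality $n$. Write its fiber through $x_0$ as $x_0+H'$, and put $K=(x_0+H')\cap F_0$. We show that ${\rm Rad}(SK)\ge r$ if $M$ is large, independently of $N'$. Since $r<2$, we may assume ${\rm Rad}(SK)\le2$.

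The set $K$ contains $x_0\pm(1-\|x_0\|)h$ for every unit vector $h\in H'$. The last block of (4.1) therefore gives
$$\|L_k|_{H'}\|\le\sigma\equiv\frac2{M(1-\|x_0\|)}\qquad(1\le k\le n).$$
By the Hahn–Banach theorem there are functionals $L_k'$ vanishing on $H'$ with $\|L_k-L_k'\|\le\sigma$. Fix vectors $e_1,\ldots,e_n$ biorthogonal to $L_1,\ldots,L_n$. For large $M$ the matrix $(L'_ke_l)$ is close to the identity. So the $L_k'$ are independent, and $H'=\bigcap_k{\rm Ker}\,L_k'$.

For $h\in H$ we have $|L_k'h|\le\sigma\|h\|$. Subtracting a combination of the $e_l$, we obtain $h'\in H'$ with $\|h-h'\|\le\eta\|h\|$. Here $\eta=O(\sigma)$, uniformly in $N'$.

If $2\eta<1-\max_{0\le j\le m}\|x_j\|$, it follows that $K$ contains a point within $2\eta$ of each $x_j$. It also contains a point within $\eta$ of each $x_0+(1-\|x_0\|-\eta)v_i$. The $g_i$ are uniformly bounded and $g_i(x_0)\to0$. Comparing Lemma 4.1(b) with (3.3), we get ${\rm Rad}(SK)\ge r_1-O(\eta)$, which exceeds $r$ for large $M$. $\square$

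*Proof of Theorem 1:* Let $F$ be a Hilbert space and $\emptyset\neq X\subseteq F_0$. The point $a$ of least norm in the closed affine hull of $X$ satisfies $\|x-a\|\le\|x\|$ for $x\in X$. Thus $\kappa(F)=1$, and Lemma 2.1 gives $R^{\lim}(n)=R^{\rm wor}(n)$ for all $n$.

If $F$ is not a Hilbert space, the parallelogram law fails in some three dimensional subspace of $F^*$. That subspace is the dual of a non-Euclidean quotient of $F$. By Lemma 3.5 and (3.4), $\Gamma(F)>1$. Now apply Lemma 4.2. $\square$

*Proof of Theorem 2:* Lemmas 2.1 and 4.2 give
$$\max(1,\Gamma(F))\le\gamma_n(F)\le\kappa(F).\tag{4.2}$$
We may thus assume $\kappa(F)>1$. If the hypothesis of Lemma 3.6 holds with $\tau=1/64$, then
$$\Gamma(F)-1\ge\frac{\kappa(F)-1}{2\kappa(F)}\ge\frac{\kappa(F)-1}4.$$
If it fails, Lemma 3.5 and (3.4) give $\Gamma(F)-1\ge\beta(1/64)\ge\beta(1/64)(\kappa(F)-1)$. So we may take $\beta_0=\min(1/4,\beta(1/64))$.

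Finally, fix $0<\tau\le1/64$, and suppose $\kappa(F)<1+\beta(\tau)$. By (4.2), (3.4) and Lemma 3.5, the hypothesis of Lemma 3.6 holds for this $\tau$. Hence
$$\frac{1-\sqrt2\,\tau^{1/4}}{\kappa(F)}\le\frac{\gamma_n(F)-1}{\kappa(F)-1}\le1.$$
Since $\tau$ is arbitrary, the last assertion follows. $\square$

## 5. The $n\to\infty$ Limit and the Proof of Theorem 3

The proof divides according to whether $F$ contains $\ell_1$. No approximation property is assumed.

**Lemma 5.1:** *If $F$ contains an isomorphic copy of $\ell_1$, then $\omega(F)=2$.*

*Proof:* Let $0<\theta<1$. James's distortion theorem [J] gives $e_j\in F_0$ with $\|\sum a_je_j\|\ge\theta\sum|a_j|$ for all finite sums. By the Hahn–Banach theorem there are $g_i$ of norm at most 1 with $g_i(e_i)=\theta$ and $g_i(e_j)=-\theta$ for $j\ne i$. A subsequence converges weak\* to some $g$, and $g(e_j)=-\theta$ for all $j$. Thus $\|g_i-g\|\ge2\theta$. $\square$

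In the other case we use two known results. The Odell–Rosenthal theorem [OR] states that if a separable space $F$ does not contain $\ell_1$, then every element of $F^{**}$ is the weak\* limit of a sequence in $F$. Fan's minimax theorem [Fa] gives
$$\inf_{a\in C}\max_{\nu\in P}\Phi(\nu,a)=\max_{\nu\in P}\inf_{a\in C}\Phi(\nu,a)$$
when $P$ is compact and convex, $C$ is convex, and $\Phi$ is real valued, convex in $a$, and concave and upper semicontinuous in $\nu$.

**Lemma 5.2:** *Assume $F$ does not contain $\ell_1$. Let $r>\omega(F)$, let $z\in F^{**}$ with $\|z\|\le1$, and let $U_0$ be a convex weak\* neighborhood of $z$. Then there are a point $a\in U_0\cap F$ and a weak\* neighborhood $U\subseteq U_0$ of $z$ such that $\|x-a\|\le r$ for all $x\in U\cap F_0$.*

*Proof:* Let $B^*$ be the unit ball of $F^*$, which is compact and metrizable in the weak\* topology. For $g\in B^*$ put
$$\psi(g)=\inf_{W,U}\ \sup\{g'(x):g'\in W,\ x\in U\cap F_0\}.$$
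Here $W$ runs over open neighborhoods of $g$ in $B^*$, and $U$ over weak\* neighborhoods of $z$. By Goldstine's theorem $U\cap F_0\neq\emptyset$, so $|\psi|\le1$. By its definition, $\psi$ is upper semicontinuous.

Given $\eta>0$, metrizability and the definition of $\omega(F)$ give a $W$ on which $\|g'-g\|\le\omega(F)+\eta$. Since $g'(x)\le\|g'-g\|+g(x)$ for $x\in F_0$, we conclude that
$$\psi(g)\le\omega(F)+z(g).\tag{5.1}$$

Choose a sequence $a_k\in U_0\cap F$ converging weak\* to $z$. It is bounded. Let $C$ be its convex hull, and let $P$ be the weak\* compact set of Borel probability measures on $B^*$. Put
$$\Phi(\nu,a)=\int_{B^*}\big(\psi(g)-g(a)\big)\,d\nu(g).$$
By (5.1) and dominated convergence, $\lim_k\Phi(\nu,a_k)\le\omega(F)$ for each $\nu$. The minimax theorem gives an $a\in C$ with $\max_\nu\Phi(\nu,a)<r$. In particular, $\psi(g)-g(a)<r$ for all $g\in B^*$.

Thus each $g$ has neighborhoods $W_g$ of $g$ and $U_g$ of $z$ such that $g'(x-a)<r$ for $g'\in W_g$ and $x\in U_g\cap F_0$. Cover $B^*$ by finitely many $W_g$, and let $U$ be the intersection of $U_0$ with the corresponding $U_g$. $\square$

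*Proof of Theorem 3:* By Lemma 2.1, the inequality will follow from
$$\lim_{n\to\infty}R^{\rm wor}(n)\le\omega(F)\,\|S|_H\|\tag{5.2}$$
for every closed subspace $H$ of finite codimension. If $F$ contains $\ell_1$, then (5.2) follows from Lemmas 2.1 and 5.1, since $\kappa(F)\le2$.

Otherwise let $r>\omega(F)$ and $\eta>0$, and take functionals $\ell_k$ for $H$ as in (2.2). For each $z$ in the unit ball of $F^{**}$, apply Lemma 5.2 with
$$U_0=\Big\{z'\in F^{**}:\sum_k|(z'-z)(\ell_k)|<\eta/2\Big\}.$$
We obtain $a_z$ and $U_z$. For $x\in U_z\cap F_0$ we have $\|x-a_z\|\le r$ and ${\rm dist}(x-a_z,H)<\eta$. Hence
$$\|Sx-Sa_z\|\le(r+\eta)\|S|_H\|+\eta\|S\|.\tag{5.3}$$

We may assume that each $U_z$ is open and defined by finitely many functionals in $F^*$. Finitely many $U_z$ cover the unit ball of $F^{**}$. Let $N$ list all of their defining functionals. Each set $N^{-1}(y)\cap F_0$ then lies in a single $U_z$, so $R(N,F_0)$ is at most the right side of (5.3). Letting $\eta\to0$ and $r\to\omega(F)$ proves (5.2).

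For sharpness, let $r<\omega(F)$. Choose $g_i$ of norm at most 1, converging weak\* to $g$, with $\|g_i-g\|\to r_1>r$. Define $S:F\to c_0$ by
$$Sf=\big((g_i-g)(f)\big)_i.$$
The closed sets $A_k=\{f\in F_0:|(Sf)_i|\le1\text{ for all }i>k\}$ increase to $F_0$. Given $y=g(f)$, output the sequence whose first $k$ entries are $-y$ and whose other entries are 0. The error in coordinate $i\le k$ is $|g_i(f)|\le1$. The total error on $A_k$ is therefore at most 1, and $R^{\lim}(1)\le1$.

Now let $N$ be adaptive, of any cardinality $n$. Choose $x_i\in F_0$ with $(g_i-g)(x_i)\to r_1$, and fix $0<\theta<1$. Take all further limits along a free ultrafilter on the indices $i$. Define recursively
$$y_k=\lim_iL_k(y_1,\ldots,y_{k-1})(\theta x_i),$$
and let $N_y$ be the linear operator formed by these $n$ functionals. Then $N^{-1}(y)=N_y^{-1}(y)$ and $N_y(\theta x_i)\to y$.

The range of $N_y$ is finite dimensional, so it contains $y$, and $N_y$ has a bounded right inverse on it. Hence there are $f_i\in N^{-1}(y)$ with $\|f_i-\theta x_i\|\to0$. Along the ultrafilter, these points lie in $F_0$. For every $s\in c_0$,
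$$\|Sf_i-s\|\ge(g_i-g)(f_i)-s_i\longrightarrow\theta r_1.$$
Letting $\theta\to1$ gives $R^{\rm wor}(n)\ge r_1>r$. The statements on cardinalities follow, since $\sup_\delta{\rm card}_\delta(\epsilon)\le n$ if and only if $R^{\lim}(n)\le\epsilon$. $\square$

**Remark:** Let $\chi(S)$ be the infimum of the radii for which finitely many balls in $G$ cover $SF_0$. It is classical that $\chi(S)\le2\lim_nD^n(S)$; see [LS]. Lemma 5.1 and (5.3) replace the constant 2 by $\omega(F)$. The last example has $D^1(S)\le1$ and $\chi(S)\ge r_1$, so this constant too is best possible for every $F$.

## 6. The Classical Spaces

We use Franchetti's theorem [Fr] in the form recorded in [SS, §1]. On every probability space, and for $1<p<\infty$,
$$\|\xi-\mathbf E\xi\|_p\le C_p\|\xi\|_p,\tag{6.1}$$
and equality holds for a suitable nonzero random variable with two values.

*Proof of Corollary 4:* Theorems 2 and 3 give
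$$\omega(F)\le\gamma_n(F)\le\kappa(F)\le2.$$
Thus (i) follows from Lemma 5.1.

For (ii), take $\xi\in L_q[0,1]$ with $\|\xi\|_q=1$ and $\|\xi-\mathbf E\xi\|_q=C_q=C_p$, and extend it periodically. The functions $g_i(t)=\xi(it)$ have the distribution of $\xi$ and converge weakly to $\mathbf E\xi$. So $\omega(L_p)\ge C_p$. Inserting this sequence in the proof of Theorem 3 also justifies the Remark in Section 1.

It remains to show $\kappa(L_p)\le C_p$. By Lemma 3.1 it suffices to consider a finite set $X=\{x_1,\ldots,x_m\}\subseteq F_0$. With $\alpha$ running over probability vectors, the minimax theorem gives
$$\min_{a\in{\rm conv}X}\max_j\|x_j-a\|_p^p\le\max_\alpha\sum_j\alpha_j\Big\|x_j-\sum_k\alpha_kx_k\Big\|_p^p.$$
For each $t$, apply (6.1) to the variable which equals $x_j(t)$ with probability $\alpha_j$. Integrating $p$th powers in $t$ bounds the right side by $C_p^p$.

For (iii), $\gamma_n(F)>1$ by Theorem 1. The dual of $F$ is $\ell_q$ with $1\le q<\infty$. In that space, bounded coordinatewise convergence $g_i\to g$ implies $\|g_i\|^q-\|g_i-g\|^q\to\|g\|^q$. Hence $\omega(F)=1$. $\square$

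*Proof of Proposition 5:* On a two point probability space $\Omega$, take $\xi$ with $\|\xi\|_q=1$ and $\|\xi-\mathbf E\xi\|_q=C_p>1$. Take $x$ with $\|x\|_p=1$ and $\mathbf E[(\xi-\mathbf E\xi)x]=C_p$. Then $\mathbf E\xi\neq0$ and $\mathbf Ex\ne0$ by Hölder's inequality, and $x$ is not constant. So $b=|\mathbf Ex|$ lies in $(0,1)$. Fix $0<\theta<1$ and $\epsilon_p$ with
$$1<\epsilon_p<\theta+(1-b)(1-1/C_p).\tag{6.2}$$

Identify $\ell_p$ isometrically with $L_p(\Omega^m)\oplus_p\ell_p$. Let $\xi_j$ and $x_j$ be the copies of $\xi$ and $x$ depending on the $j$th coordinate of $\Omega^m$. Then
$$L=\frac1m\sum_j\xi_j,\qquad u_j=\xi_j-L,\qquad\alpha_j=\frac1m$$
form a system. By symmetry, $\|u_j\|$ and $u_j(x_j)$ do not depend on $j$. Both tend to $C_p$ as $m\to\infty$, because $\|L-\mathbf E\xi\|_q\to0$. Also $\rho(\Sigma)\le\|u_1\|$.

For large $m$, form the problem (4.1) with $N=L$, $M=0$ and $\rho=\|u_1\|+1/m$. For the $g_i$ take the coordinate functionals of the second summand, whose unit vectors we call $e_i$. Lemma 4.1(a) gives $R^{\lim}(1)\le1$.

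Let $N'$ be adaptive of cardinality $n$, and let $x_0$ be the constant function $\theta\,\mathbf Ex$. Write the fiber of $N'$ through $x_0$ as $x_0+H'$, and put $K=(x_0+H')\cap F_0$. The variables $x_j-\mathbf Ex$ are independent, bounded and centered. By (2.2) and Hoeffding's inequality,
$$\sum_{j=1}^m{\rm dist}(\theta x_j-x_0,H')\le n\max_{\pm}\Big\|\sum_{j=1}^m\pm(x_j-\mathbf Ex)\Big\|_p=O(n\sqrt m),$$
with a constant depending only on $p$. So all but $O(nm^{3/4})$ of the points $\theta x_j$ lie within $m^{-1/4}$ of $x_0+H'$. For large $m$ they lie equally close to $K$, since $\theta<1$. As $\|u_j\|\le2$, we get
$$\frac1m\sum_j\sup_Ku_j\ge\theta C_p-o(1)\qquad(m\to\infty),$$
uniformly in $N'$.

The sequence $(e_i)$ is weakly null, so (2.2) also gives ${\rm dist}(e_i,H')\to0$. Since $\|x_0+(1-b)e_i\|\le\theta b+1-b<1$, it follows that $\limsup_i\sup_Kg_i\ge1-b$. Lemma 4.1(b) now yields
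$$R^{\rm wor}(n)\ge\theta+(1-b)(1-1/C_p)-o(1).$$
By (6.2), this exceeds $\epsilon_p$ for large $m$. $\square$

## References

[AJS] S. Axler, N. Jewell and A. Shields, The essential norm of an operator and its adjoint, *Trans. Amer. Math. Soc.* 261 (1980), 159–167.

[Fa] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. USA* 39 (1953), 42–47.

[Fr] C. Franchetti, The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant, *Boll. Un. Mat. Ital. B* (7) 4 (1990), 803–821.

[G] A. L. Garkavi, On the Chebyshev center and convex hull of a set, *Uspekhi Mat. Nauk* 19:6 (1964), 139–145.

[H] S. Heinrich, Probabilistic complexity analysis for linear problems in bounded domains, *J. Complexity* 6 (1990), 231–255.

[Hu] C. V. Hutton, On the approximation numbers of an operator and its adjoint, *Math. Ann.* 210 (1974), 277–280.

[I] G. M. Ivanov, Convex hull deviation and contractibility, arXiv:1501.02596.

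[J] R. C. James, Uniformly non-square Banach spaces, *Ann. of Math.* 80 (1964), 542–550.

[Ka] S. Kakutani, Some characterizations of Euclidean space, *Japan. J. Math.* 16 (1939), 93–97.

[Kl] V. Klee, Circumspheres and inner products, *Math. Scand.* 8 (1960), 363–370.

[K] M. A. Kon, On the probabilistic continuous complexity conjecture, arXiv:1212.1263.

[KN] M. A. Kon and E. Novak, The adaption problem for approximating linear operators, *Bull. Amer. Math. Soc.* 23 (1990), 159–165.

[KT] M. A. Kon and R. Tempo, On linearity of spline algorithms, *J. Complexity* 5 (1989), 251–259.

[LS] A. Lebow and M. Schechter, Semigroups of operators and measures of noncompactness, *J. Funct. Anal.* 7 (1971), 1–26.

[OR] E. Odell and H. P. Rosenthal, A double-dual characterization of separable Banach spaces containing $\ell^1$, *Israel J. Math.* 20 (1975), 375–384.

[O] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* 73 (1967), 591–597.

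[SS] E. Shargorodsky and T. Sharia, Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces, arXiv:2008.06925.

[TWW] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.

[V] L. Veselý, Chebyshev centers in hyperplanes of $c_0$, *Czechoslovak Math. J.* 52 (2002), 721–729.
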